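# Separating a latent variable from its indicators: identification in nonlinear factor models with dependent additive errors

Claude

*Autonomous unpublished manuscript*

**Summary**. A latent factor model is structural if other variables are related to its indicators only through the latent variable. VanderWeele and Vansteelandt showed how to reject this hypothesis in a linear model, where it cannot be confirmed. We show that nonlinearity can make it identifiable. We assume light-tailed indicators, a continuous latent variable, and an additive error vector independent of the latent variable and of a binary treatment. The errors may depend on one another in any way. Suppose that the unknown item response functions trace a simple analytic curve that lies in no plane and has no two arcs that are translates, and that the treatment arms have different but overlapping latent distributions. Then the curve, the error distribution, the effect of treatment on the latent variable, and its constant direct effect on every indicator are identified. Linear effects of the indicators on an outcome are also identified if the error covariance is nonsingular. Identification can fail for lines, plane curves and periodic curves. For generic response functions of $q$ latent variables, $\max(3q,4)$ indicators identify the least latent dimension. For monotone response functions, we give a consistent test of the structural hypothesis that is valid in finite samples.

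## 1. Introduction

When a treatment raises the scores on a scale, it may have changed the construct, or it may have changed only the answers to particular items. Likewise, an association between the scale and an outcome may be due to the construct or to the items. VanderWeele and Vansteelandt (2022) call a factor model *structural* when the latent variable carries all such relations. They show that, in a linear one-factor model, this forces group differences in the indicator means to be proportional to the loadings. One of their tests of this constraint allows arbitrary dependence among the errors, so that a misspecified error structure is not mistaken for a failure of the structural hypothesis.

Two difficulties remain. A rejection may reflect nonlinearity alone, since under a nonlinear structural model the mean vectors of three groups need not be collinear. Moreover, direct effects proportional to the loadings cannot be distinguished from an effect on the latent variable. No amount of data can therefore confirm the structural interpretation of a linear model. The same ambiguity arises in the study of differential item functioning, where it is usually removed by declaring some "anchor" items free of direct effects (see Bechger and Maris, 2015).

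Nonlinear factor models are well established (Yalcin and Amemiya, 2001). However, the nonparametric identification results that we know of with an unknown error distribution require some form of local independence. Kotlarski (1967), Hu and Schennach (2008) and Schennach and Hu (2013) use measurements that are independent given the latent variable. The closest results to ours are those of Gassiat et al. (2022) and Capitao-Miniconi et al. (2023), who recover a signal and its support provided that the errors split into two independent blocks. Hälvä et al. (2021) use errors that are independent over time. Khemakhem et al. (2020) use an auxiliary variable, as we do, but take the error distribution as known. For testing, Ying et al. (2025) extend the tetrad constraint to nonlinear models. Their null hypothesis includes local independence, and their constraint is necessary but in general not sufficient for it.

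In this paper we show that a single binary variable can take the place of local independence, anchor items and knowledge of the error distribution. What is needed is an additive error whose distribution is common to the two groups, and response functions that are curved in the sense of Section 2. Under these conditions the effects that pass through the latent variable can be separated from those that do not, even when every indicator is directly affected. Section 2 gives the identification results, Section 3 a test and confidence set, and Section 4 examples showing that the geometric conditions cannot be dropped. Proofs are in the Appendix.

## 2. Nonlinear Latent Factor Models and Identification

### 2.1 The model

Let $X=(X_1,\ldots,X_d)$ be the indicators and let $Z$ take the values 0 and 1, each with positive probability. We speak of $Z$ as a randomized treatment, although the results are statements about distributions and apply to any binary variable. Suppose that

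$$X=f(\eta)+\delta Z+\varepsilon,\qquad \varepsilon \text{ independent of }(\eta,Z). \tag{1}$$

The item response functions $f=(f_1,\ldots,f_d)$ and the joint distribution of $\varepsilon$ are unknown. Write $\pi_z$ for the distribution of $\eta$ given $Z=z$. Treatment affects the latent variable if $\pi_0\ne\pi_1$, and it affects $X_i$ directly if $\delta_i\neq0$. The model is structural for $Z$, meaning that $Z$ is independent of $X$ given $\eta$, when $\delta=0$.

We make two distributional assumptions.

* **(A1)** $\pi_0$ and $\pi_1$ have Lebesgue densities.
* **(A2)** $E\exp(c\|X\|)<\infty$ for some $c>0$, and $E(\varepsilon)=0$.

For univariate $\eta$ with values in an open interval $I$, we call $f$ *regular* if it satisfies the following conditions.

* **(F1)** $f$ is real-analytic and one-to-one on $I$.
* **(F2)** The curve $f(I)$ is not contained in any two-dimensional affine plane.
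* **(F3)** For every vector $c\ne0$, the set $\{t:f(t)+c\in f(I)\}$ has Lebesgue measure zero.

Condition (F2) requires $d\geq3$. Condition (F3) excludes curves that repeat themselves by translation. It holds if some $f_j'$ never vanishes and some ratio $f_i'/f_j'$ is strictly monotone, because the solutions of $f(s)-f(t)=c$ are then isolated. For example, $f_i(t)=a_i/\{1+\exp(b_i-t)\}$ is regular when the $a_i$ are non-zero and at least three of the $b_i$ differ. Floor and ceiling effects at different locations are thus enough.

We will compare model (1) with a much larger class of explanations. A *representation of dimension $q$* is any model

$$X=W+\tilde\varepsilon,\qquad \tilde\varepsilon\text{ independent of }(W,Z), \tag{2}$$

that gives the same distribution of $(X,Z)$, and in which $W$ takes values in a countable union of Lipschitz images of $\mathbb R^q$. With $q=1$ this includes $W=\tilde f_Z(\tilde\eta)$ for any univariate $\tilde\eta$, discrete or otherwise, and any curves $\tilde f_0,\tilde f_1$ that are locally Lipschitz or have monotone coordinates. In particular, it includes the linear model and models in which treatment reshapes the response functions.

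### 2.2 Effects of a treatment

*Theorem 1*. Suppose that model (1) holds with (A1), (A2), a regular $f$, and $\pi_0\ne\pi_1$. Then for every representation of dimension 1 there is a discrete random vector $K$, independent of all the other variables, such that

$$(W,Z)\overset{d}{=}\big(f(\eta)+\delta Z+K,\;Z\big),\qquad \varepsilon\overset{d}{=}\tilde\varepsilon+K. \tag{3}$$

Thus any other univariate explanation of the data merely moves a discrete part of the error, unrelated to treatment, into the signal. Up to translation, the true representation is the unique one that minimizes the trace of $\mathrm{Var}(W)$. If $\varepsilon$ is normal, with any covariance matrix, then $K$ is constant by Cramér's decomposition theorem and there is no other representation.

The idea of the proof is as follows. Add the true signal of a control subject to the competing signal of an independent treated subject. Because the error distribution is the same in both arms, this sum has the same distribution as the one formed with the arms exchanged. This is the cross-relation used in multichannel deconvolution (Xu et al., 1995). Here each sum lies on a surface swept out by sliding one curve along another, so a competing explanation would sweep out the same surface in a second way. Lie showed that surfaces with this property arise from algebraic curves (see Griffiths, 1976; Little, 1983). We show that this mechanism is unavailable when both arms share one analytic, non-planar curve. Most of the remaining work is needed because the competing explanation may be neither smooth nor continuous.

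Let $\mathcal M$ be the class of models (1) satisfying (A1) and (A2), with $f$ regular and with $\pi_0$ and $\pi_1$ not mutually singular.

*Corollary 1*. Within $\mathcal M$, the distribution of $(X,Z)$ determines $\delta$ and determines whether $\pi_0=\pi_1$. If $\pi_0\ne\pi_1$, it also determines the distributions of $\varepsilon$ and of $(f(\eta),Z)$.

As always, the scale of $\eta$ is arbitrary. What is identified is the part of the curve that subjects occupy and their distribution along it in each arm. Corollary 1 distinguishes a treatment that acts only on the latent variable, one that acts only on the indicators, and one that acts on both. In particular, the structural hypothesis $\delta=0$ is, within $\mathcal M$, a property of the observed distribution.

### 2.3 Effects on an outcome

Any conditional distribution of an outcome $Y$ given $X$ could be produced by the indicators alone, so their effects on $Y$ must be restricted in some way. We take these effects to be linear and leave the rest unspecified:

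$$E(Y\mid\eta,X,Z)=g(\eta,Z)+\gamma\cdot X. \tag{4}$$

If $(\eta,Z)$ suffices to control confounding, $\gamma$ contains the direct effects of the indicators. The structural interpretation requires $\gamma=0$.

*Theorem 2*. Consider the models in $\mathcal M$ with $\pi_0\ne\pi_1$, $\mathrm{Var}(\varepsilon)$ nonsingular, $E|Y|<\infty$, and (4). Within this class, the distribution of $(X,Y,Z)$ determines $\gamma$. It also determines $g$, as a function of $(f(\eta),Z)$, almost everywhere.

All $d$ indicators may affect $Y$. Treatment may also affect $Y$ directly and may modify the effect of $\eta$. By comparison, Miao et al. (2023) allow a general outcome model, but require either an auxiliary variable with no direct effect on $Y$ or that more than half of the confounded exposures be inert.

### 2.4 Several latent variables

Now let $\eta$ take values in an open set $U\subset\mathbb R^q$. Analyticity can then be replaced by a requirement of general position.

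*Theorem 3*. Let $d\ge\max(3q,4)$ and let $F:U\to\mathbb R^d$ be twice continuously differentiable. For Lebesgue-almost every polynomial map $\zeta:\mathbb R^q\to\mathbb R^d$ of degree at most $4d$, the map $f=F+\zeta$ has the following property. Whenever model (1) holds with (A1), (A2) and $\pi_0\neq\pi_1$, every representation of dimension $q$ satisfies (3), and no representation of smaller dimension exists.

The exceptional set of polynomials does not depend on $\pi_0$, $\pi_1$, $\delta$ or the error distribution. For such $f$, two treatment arms reveal how many latent dimensions are needed.

## 3. A Statistical Test and Confidence Set

Suppose that the items are coded so that each $f_i$ is nondecreasing. Let $\mathcal N$ be the set of pairs $(Q_0,Q_1)$ of distributions of $X$ in the two arms that arise from (1) with univariate $\eta$, nondecreasing $f_i$ and $\delta=0$. No smoothness, density or moment condition is imposed on $\mathcal N$.

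Following Gretton et al. (2012), let $\|P-Q\|$ be the $L^2$ distance between the characteristic functions of $P$ and $Q$ under the standard normal weight. Given independent random samples of sizes $n_0$ and $n_1$, let $\hat P_z^v$ be the empirical distribution of $X-vZ$ in arm $z$. Define

$$M(v)=\inf_{(Q_0,Q_1)\in\mathcal N}\ \max_{z}\sqrt{n_z}\,\|\hat P^v_z-Q_z\|,\qquad \mathcal D=\Big\{v:M(v)\le1+\sqrt{2\log(2/\alpha)}\Big\}.$$

The test rejects the structural interpretation when $0\notin\mathcal D$. Limits below are taken as $\min(n_0,n_1)\to\infty$.

*Theorem 4*.

1. If (1) holds with univariate $\eta$ and nondecreasing $f_i$, then $P(\delta\in\mathcal D)\ge1-\alpha$ at all sample sizes. In particular, the test has level $\alpha$.
2. Against every fixed pair of distributions outside $\mathcal N$, the power of the test tends to one.
3. Suppose that the conditions of Theorem 1 hold, that the $f_i$ are nondecreasing, and that $\pi_0$ and $\pi_1$ have full support in $I$. Put $\rho_i=\sup f_i-\inf f_i\le\infty$. Let $V$ be a compact set such that each $v\in V$ has $|v_i-\delta_i|<\rho_i$ for some $i$. Then, for every $e>0$, with probability tending to one all points of $\mathcal D\cap V$ lie within distance $e$ of $\delta$.

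The restriction on $V$ removes only shifts that carry every item across its whole range, and it is vacuous if some $f_i$ is unbounded. Part 3 allows the structural interpretation to be confirmed up to any stated margin, as in an equivalence trial. By part 2, the test is also consistent against all the models of Theorem 3 with $q\ge2$. In contrast, the test of VanderWeele and Vansteelandt that allows dependent errors has no degrees of freedom when $Z$ is binary.

## 4. Examples: The Limits of Identification

*No effect on the latent variable.* If $\pi_0=\pi_1$, then $W=\delta Z$ is a representation, and the curve cannot be separated from the error.

*Lines.* If $f(t)=\lambda t$, replacing $(\eta,\delta)$ by $(\eta+cZ,\delta-c\lambda)$ leaves $X$ unchanged.

*Periodic curves.* The increasing curve $f(t)=(t,\,2t+\sin t,\,2t+\cos t)$ satisfies (F1) and (F2) but not (F3). A direct effect $(2\pi,4\pi,4\pi)$ cannot be distinguished from a shift of $\eta$ by $2\pi$.

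*Plane curves.* Nonlinearity alone is not enough, even if $\delta=0$ is known. For $0<\kappa<2$, let

$$f(t)=\big(2t-\kappa\sqrt{1+t^2},\ 2t+\kappa\sqrt{1+t^2}\big),\qquad \pi_z(dt)\propto f'_{z+1}(t)\,e^{f_1(t)-f_2(t)}\,dt .$$

This is an increasing branch of a hyperbola, and it satisfies (F1) and (F3). The two normalizing constants are equal by symmetry. Let $\psi_z$ be the characteristic function of $f(\eta)$ in arm $z$. The derivative of $\exp\{(1+iu_1)f_1-(1-iu_2)f_2\}$ integrates to zero, so

$$(1+iu_1)\psi_0(u)=(1-iu_2)\psi_1(u).$$

The same relation holds for the functions $\tilde\psi_z$ obtained from any other value $\tilde\kappa$. Hence $\psi_z\tilde\psi_0=\tilde\psi_z\psi_0$ for $z=0,1$. The first hyperbola, with errors having characteristic function $\tilde\psi_0$, therefore gives the same data as the second hyperbola with errors having characteristic function $\psi_0$. After the error means are absorbed into the curves, both models satisfy (A1) and (A2). The hyperbolas have different asymptotic directions, so no arc of one is a translate of an arc of the other, and (3) fails. A linear embedding gives the same example for any $d\ge2$.

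## 5. Implications and Conclusions

First, the impossibility of confirming the structural interpretation in a linear model does not extend to factor models generally. On a straight line, a shift along the line is also a translation of it. On a regular curve these are different operations, and the data distinguish them.

Second, local independence is not needed to identify a latent variable. Under the conditions of Theorem 1, the latent variable is singled out as the part of the indicators whose distribution changes shape with treatment. Shared wording, method effects and other common causes of the items may all remain in $\varepsilon$, provided that they are additive and independent of $(\eta,Z)$.

Third, that proviso is a real restriction. Errors whose spread depends on $\eta$ or $Z$ are excluded. The identification results also concern continuous indicators, such as subscale scores treated as continuous, response times or biomarkers. They do not apply exactly to single Likert items, and we draw no conclusion about the life satisfaction data analysed by VanderWeele and Vansteelandt.

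Finally, we have proved identification and consistency, but not rates of convergence. We would expect large samples to be needed when the curve is nearly planar or the effect on the latent variable is weak. The statistic of Section 3 involves an infinite-dimensional minimization, and efficient, easily computed procedures remain to be developed.

**Appendix**

*Preliminaries.* We treat general $q$, with $U=I$ in Theorem 1. Fix a representation (2). Let $\nu_z$ and $\alpha_z$ be the distributions of $f(\eta)$ and $W-\delta z$ given $Z=z$, and let $\psi_z$ be the characteristic function of $\nu_z$.

If a sum of independent vectors has an exponential moment, then so does each summand, by Fubini's theorem. By (A2), the characteristic functions of $\nu_z$, $\alpha_z$, $\varepsilon$ and $\tilde\varepsilon$ are therefore analytic on $\mathbb R^d$. Cancelling those of the errors near the origin and continuing analytically gives $\nu_0*\alpha_1=\nu_1*\alpha_0$.

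Draw a vector from this common distribution, and decompose it in both ways, conditionally independently. This gives $S\sim\pi_0$, $T\sim\pi_1$, $A\sim\alpha_0$ and $B\sim\alpha_1$ such that

$$f(S)+B=f(T)+A,\qquad S\text{ is independent of }B,\qquad T\text{ is independent of }A. \tag{5}$$

We use two properties.

* **(P)** For every $c\in\mathbb R^d$, the set $\{t: f(t)+c=f(s)\text{ for some }s\ne t\}$ is Lebesgue-null.
* **(D)** There is a countable set $\mathcal C$ such that, almost surely, either $S=T$ and $A=B$, or $A=f(S)+c$ and $B=f(T)+c$ for some $c\in\mathcal C$.

A regular $f$ satisfies (P). Under (P), for any countable $\mathcal C$ there is a Borel set $U^\circ\subset U$ of full measure such that $(t,c)\mapsto f(t)+c$ is one-to-one on $U^\circ\times\mathcal C$. To obtain it, remove the null sets belonging to all differences of elements of $\mathcal C$.

*Lemma 1*. If (P) and (D) hold and $\pi_0\ne\pi_1$, then (3) holds.

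*Proof.* Let $H=f(U^\circ)+\mathcal C$. By (D), the events $\{A\notin H\}$ and $\{B\notin H\}$ agree almost surely, and $S=T$ on them. If they had positive probability, conditioning on them would give $\pi_0=\pi_1$, by the independence in (5).

We can therefore write, uniquely, $A=f(S^*)+K$ and $B=f(T^*)+K'$, with $S^*,T^*\in U^\circ$ and $K,K'\in\mathcal C$. In both cases of (D), $K=K'$ and the unordered pairs $\{S,T^*\}$ and $\{T,S^*\}$ coincide.

Condition on a value of $K$. This preserves both independence statements and the distributions of $S$ and $T$. Let $a$ and $b$ be the conditional distributions of $S^*$ and $T^*$. For bounded measurable $\varphi$, taking expectations of the sum and of the product of $\varphi$ over the pair gives

$$\pi_0(\varphi)+b(\varphi)=\pi_1(\varphi)+a(\varphi),\qquad \pi_0(\varphi)\,b(\varphi)=\pi_1(\varphi)\,a(\varphi).$$

Eliminating $b(\varphi)$ yields $(\pi_0-\pi_1)(\varphi)\,(a-\pi_0)(\varphi)=0$. If a product of two linear functionals vanishes identically, one of them is zero. Thus $a=\pi_0$ and $b=\pi_1$ for every value of $K$, which is the first part of (3). The second part follows by cancelling $\psi_0$ from the two expressions for the characteristic function of $X$ in arm 0. ∎

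*Tangent spaces.* Let $R$ be a countable union of Lipschitz images of $\mathbb R^q$ that carries $\alpha_0$ and $\alpha_1$. Let $\mathcal H$ be $q$-dimensional Hausdorff measure on $R$, which is $\sigma$-finite. Up to an $\mathcal H$-null set, $R$ is covered by countably many $q$-dimensional $C^1$ submanifolds (Federer, 1969, 3.2.29). Let $\tau(x)$ be the tangent space at $x$ of the first one that contains $x$, or a fixed $q$-plane if none does. For every $C^1$ submanifold $D$,

$$\tau(x)\text{ is contained in the tangent space of }D\text{ for }\mathcal H\text{-almost every }x\in R\cap D. \tag{6}$$

Indeed, restrict local defining functions of $D$ to a covering manifold. Their differentials vanish at the density points of their zero set.

Let $\Omega$ be the open set of $(s,t)$ at which the $d\times2q$ matrix $J(s,t)=[Df(s),Df(t)]$ has rank $2q$, and let $\mathcal E=\{(S,T)\in\Omega\}$. Cover $\Omega$ by countably many open sets $\Omega_n$ on which $(s,t)\mapsto f(s)-f(t)$ is a bi-Lipschitz embedding onto a submanifold $D_n$. Put $\mathcal E_n=\{(S,T)\in\Omega_n\}$.

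*Lemma 2*. (a) The measures $P(A\in\cdot\,,\mathcal E\mid B)$ and $P(B\in\cdot\,,\mathcal E\mid A)$ are almost surely absolutely continuous with respect to $\mathcal H$. The distribution of $(A,B)$ on $\mathcal E$ is absolutely continuous with respect to $\mathcal H\otimes\mathcal H$. (b) Almost surely on $\mathcal E$, the column space of $J(S,T)$ contains $\tau(A)$ and $\tau(B)$.

*Proof.* Given $B=b$, the variable $S$ has a density, and on $\mathcal E_n$ it is a Lipschitz function of $A\in b+D_n$. Lipschitz maps into $\mathbb R^q$ take $\mathcal H$-null sets to Lebesgue-null sets. This proves the first assertion, and the second is symmetric. The second implies that the distribution of $B$ on $\mathcal E$ is absolutely continuous, and the joint statement then follows from the first by Fubini's theorem. For (b), combine (a) with (6) for $D=b+D_n$, and argue symmetrically for $B$. ∎

The next lemma adapts a classical argument of Lie and Darboux for the converse of Abel's theorem; see Griffiths (1976) and Henkin and Passare (1999). Only its final step is particular to our setting.

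*Lemma 3*. Let $f$ be analytic on $I$ and satisfy (F2). Suppose that $a(u)-b(v)=f(s)-f(t)$ near some point, where $a$ and $b$ are analytic curves and $(u,v)\mapsto(s,t)$ is an analytic local diffeomorphism. Then at that point two of the vectors $f'(s),f'(t),a'(u),b'(v)$ are linearly dependent.

*Proof.* Suppose that they are pairwise independent. They all lie in the tangent plane of the surface. After a generic linear map to $\mathbb R^3$, we may assume that $d=3$, that all the hypotheses still hold, and that the four vectors have non-zero first coordinates. These conditions persist if the base point is moved slightly.

Put $(c_1,c_2,c_3,c_4)=(f(s),-f(t),-a(u),b(v))$, so that $\sum_jc_j=0$. Write $dc_j=(1,x_j,y_j)\,\omega_j$. The functions $x_j,y_j$ and the non-zero one-form $\omega_j$ depend only on the $j$th of the parameters $s,t,u,v$. The four points $(x_j,y_j)$ are distinct and collinear.

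The first two points lie on the curve $(x,y)=(f_2'/f_1',f_3'/f_1')$. By (F2), no piece of this curve lies in a line. Moving the base point, we may therefore assume that the line through the four points has the form $y=px+r$ and meets the curve transversally at both $s$ and $t$. The $x_j$ are then distinct. Differentiating $y_j=px_j+r$ gives

$$dy_j-p\,dx_j=x_j\,dp+dr .$$

For $j=1,2$, the left sides are non-zero multiples of $ds$ and $dt$, so $(p,r)$ are local coordinates. For every $j$, the right side is non-zero and the left side is a multiple of $\omega_j$. Hence $\omega_j=w_j(x_j\,dp+dr)$ with $w_j\ne0$.

Let $m_k=\sum_jw_jx_j^k$. Since $\sum_j\omega_j=0$, we have $m_0=0$. Each form $x_j^k\omega_j$ is closed, because it depends on a single parameter. Thus $\partial_rm_{k+1}=\partial_pm_k$, and so $\partial_r^km_k=\partial_p^km_0=0$. Fix $p$ at its base value $p_0$. Every $m_k$ is then a polynomial in $r$.

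Write $Q(\xi)=\prod_j(\xi-x_j)=\xi^4+\sum_{l=0}^3e_l\xi^l$. Then

$$m_{k+4}+\sum_{l=0}^3e_lm_{k+l}=0,\qquad k=0,\ldots,3.$$

This linear system has determinant $\prod_jw_j\prod_{i<j}(x_i-x_j)^2\ne0$, so the $e_l$ are rational in $r$. The coefficients of

$$N(\xi)=\sum_jw_j\,\frac{Q(\xi)-Q(x_j)}{\xi-x_j}$$

are polynomials in the $e_l$ and $m_k$, and $N(x_j)=w_jQ'(x_j)$. There is thus a single rational function $\Psi$, with non-vanishing denominator at the points concerned, such that $w_j=\Psi(x_j,r)$ for all $j$.

Put $\bar r=y-p_0x$, a meromorphic function on $I$. Along $p=p_0$ we have $\omega_j=w_j\,dr$ and $r=\bar r(s)=\bar r(t)$, and both $s$ and $t$ range over intervals. Taking $j=1$ and $j=2$ gives

$$f_1'=\Psi(x,\bar r)\,\bar r'\ \text{ on one interval},\qquad -f_1'=\Psi(x,\bar r)\,\bar r'\ \text{ on another}.$$

The first identity extends to all of $I$ by analytic continuation. Hence $f_1'=0$ on the second interval, a contradiction. ∎

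*Proof of Theorem 1.* By Lemma 1 it suffices to prove (D). By (F1) and (F2),

$$\{t:f'(t)\in L\}\text{ is countable for every subspace }L\text{ of dimension at most two.} \tag{7}$$

Call $\theta=\ell_1(f')/\ell_2(f')$ a *slope* if $\ell_1$ and $\ell_2$ are linear forms that are linearly independent on the span of $f'(I)$. A slope is a non-constant meromorphic function. By an *arc* we mean an embedded analytic image of an open interval, with non-vanishing derivative.

*Step 1: outside $\mathcal E$, almost surely $S=T$.* Fix a slope $\theta$. Almost surely $\ell_2(f')$ and $\theta'$ are non-zero at both $S$ and $T$. Outside $\mathcal E$ we then have $\theta(S)=\theta(T)$. Thus $T=h(S)$ for one of countably many analytic maps $h$ on intervals, obtained by composing $\theta$ with its local inverses.

Fix $h$ and put $k=f-f\circ h$. If $k$ is constant, (P) shows that $T=h(S)\ne S$ has probability zero. Otherwise $k'(S)\ne0$ almost surely on the event considered. Since $A=B+k(S)$ and $S$ has a density given $B$, (6) shows that $k'(S)$ spans $\tau(A)$. Outside $\mathcal E$, the vector $k'(S)=f'(S)-h'(S)f'(T)$ is a multiple of $f'(T)$. Hence $f'(T)\in\tau(A)$. This has probability zero, by (7) and the independence of $T$ and $A$.

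*Step 2: on $\mathcal E$, the points $A$ and $B$ lie on countably many arcs.* Choose a countable list of arcs whose union $R_0$ has the largest possible $(\alpha_0+\alpha_1)$-measure. Then $\alpha_z(\Gamma\setminus R_0)=0$ for every arc $\Gamma$.

Suppose that $P(\mathcal E_n,A\notin R_0)>0$. Draw two copies $(S_j,T_j,B_j)$, $j=1,2$, conditionally independently given $A$. With positive probability, $A\notin R_0$ and both copies satisfy $\mathcal E_n$. Given $A$ and the first copy, $T_2$ has distribution $\pi_1$. By (7), $f'(T_2)$ is almost surely outside the span of $f'(S_1)$ and $f'(T_1)$. The analytic surfaces $B_1+D_n$ and $B_2+D_n$ therefore meet at $A$ with different tangent planes.

For fixed $(b_1,b_2)$, the points at which $b_1+D_n$ and $b_2+D_n$ meet in this way are covered by countably many arcs. Indeed, near such a point some defining function of the second surface has non-zero differential along the first, and the analytic implicit function theorem applies. Those points outside $R_0$ thus form an $\alpha_0$-null set. By Lemma 2(a), the distribution of $(A,B_1,B_2)$ on our event is absolutely continuous with respect to $\alpha_0\otimes\mathcal H\otimes\mathcal H$. Fubini's theorem makes the event null, a contradiction. The argument for $B$ is symmetric.

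*Step 3: pairs of arcs that are not parallel line segments.* Fix $n$ and two such listed arcs, parametrized as $a(u)$ and $b(v)$. Consider the event that $\mathcal E_n$ holds, $A=a(u)$ and $B=b(v)$ for some $(u,v)$. On this event $(u,v)$ has a density, by Lemma 2(a).

The zero set of an analytic map on a connected open set is either the whole set or null. Almost surely, therefore, $a'(u)$ and $b'(v)$ are independent, and $(u,v)$ is an interior point of $\{(u,v):a(u)-b(v)\in D_n\}$. Near that point $a(u)-b(v)=f(s)-f(t)$ as in Lemma 3, with $(s,t)=(S,T)$ at the point itself.

By (5) and (7), almost surely $a'(u)$ is not parallel to $f'(T)$, and $b'(v)$ is not parallel to $f'(S)$. Lemma 3 leaves two possibilities: $a'(u)$ is parallel to $f'(s)$, or $b'(v)$ is parallel to $f'(t)$. By the same fact about zero sets, almost surely one of these holds throughout a rectangle around $(u,v)$.

In the first case, (7) and continuity show that $s$ depends only on $u$. Differentiating the identity in $u$ gives $a'(u)-s_uf'(s)=-t_uf'(t)$. Since $f'(s)$ and $f'(t)$ are independent, $t_u=0$. Hence

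$$a(u)-f\{s(u)\}=b(v)-f\{t(v)\},$$

and both sides equal a constant $c$ on the rectangle. The second case is symmetric. Countably many rectangles suffice, so the second alternative of (D) holds with $c$ in a countable set. Moreover, neither arc is straight, since each contains a translate of a piece of $f(I)$.

*Step 4: parallel line segments do not occur.* Let $L_w$ be the union of the listed arcs that are line segments with direction $w$. Only countably many directions arise. By Steps 1–3, the events $\{A\in L_w\}$ and $\{B\in L_w\}$ agree almost surely. Suppose that they have positive probability, and condition on them. This preserves (5) and the distributions of $S$ and $T$.

By (F2), there is a slope $\theta$ with $\ell_1(w)=\ell_2(w)=0$. Almost surely either $S=T$ or, by Lemma 2 and (6), $w$ lies in the span of $f'(S)$ and $f'(T)$. In both cases $\theta(S)=\theta(T)$.

Let $\psi_0^r$ and $\psi_1^r$ be the characteristic functions of $f(S)$ and $f(T)$ given that this common value is $r$. For almost every $r$ they belong to discrete distributions with an exponential moment. Let $\phi_A$ and $\phi_B$ be the characteristic functions of $A$ and $B$. Equation (5) gives

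$$\psi_0^r\,\phi_B=\psi_1^r\,\phi_A,\qquad \psi_0\,\phi_B=\psi_1\,\phi_A .$$

Hence $\psi_0^r\psi_1=\psi_1^r\psi_0$ near the origin, and so everywhere. In other words, $f(T)+K_0\overset d=f(S)+K_1$ for discrete vectors $K_0$ and $K_1$ independent of $(S,T)$. Take a countable $\mathcal C$ containing their values. Since $(t,c)\mapsto f(t)+c$ is one-to-one on $U^\circ\times\mathcal C$, we obtain $\pi_0=\pi_1$, a contradiction. This establishes (D). ∎

*Proof of Corollary 1.* Take two models in $\mathcal M$ with the same observed distribution, and mark the second with tildes. If $\pi_0\ne\pi_1$ but $\tilde\pi_0=\tilde\pi_1$, then $W=\tilde\delta Z$ is a representation. This contradicts (3), since $f(\eta)$ has no atoms. The models therefore agree on whether treatment affects the latent variable. If it does not, $\delta$ and $\tilde\delta$ both equal the difference in the means of $X$.

If it does, applying Theorem 1 in both directions gives $\mathrm{Var}(K)=0$, and $K=0$ because the errors are centred. In arm 0, $\tilde f(\tilde\eta)$ then lies in $f(I)$ almost surely. In arm 1, it is distributed as $f(\eta)+\delta-\tilde\delta$. If $\delta\ne\tilde\delta$, (F3) shows that this lies outside $f(I)$ almost surely, so $\tilde\pi_0$ and $\tilde\pi_1$ would be mutually singular. Hence $\delta=\tilde\delta$, and (3) gives the remaining assertions. ∎

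*Proof of Theorem 2.* Let $S\sim\pi_0$ and $T^*\sim\pi_1$ be independent. We first show that, for bounded $\varphi$, the product $\varphi(S)\varphi(T^*)$ is almost surely a function of $f(S)+f(T^*)$. Apply (5) to the true representation, so that $B=f(T^*)$ and $A=f(S^*)$. Given their common sum, $(S,T^*)$ and $(S^*,T)$ are independent and identically distributed. By (D) and (F3), they are equal as unordered pairs. The claim follows, because two independent copies of a variable can be almost surely equal only if it is constant.

Now take two models with the same observed distribution. By Corollary 1, they have the same $\delta$ and the same distribution of $(f(\eta),\varepsilon,Z)$. The difference between their regressions (4) can thus be written as $h_Z(\eta)+\Delta\cdot\varepsilon$, where $\Delta=\gamma-\tilde\gamma$ and $h_Z(\eta)$ is integrable. This difference has mean zero given $(X,Z)$. With $H_z(u)=E\{h_z(\eta)e^{iu\cdot f(\eta)}\mid Z=z\}$, we obtain

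$$H_z(u)\,E(e^{iu\cdot\varepsilon})+\psi_z(u)\,E\{(\Delta\cdot\varepsilon)e^{iu\cdot\varepsilon}\}=0,\qquad z=0,1. \tag{8}$$

An analytic characteristic function is non-zero on a dense set, so $H_0\psi_1=H_1\psi_0$. Thus $h_0(S)-h_1(T^*)$ has mean zero given $f(S)+f(T^*)$. Multiplying by $\varphi(S)\varphi(T^*)$ and taking expectations gives

$$\pi_0(h_0\varphi)\,\pi_1(\varphi)=\pi_1(h_1\varphi)\,\pi_0(\varphi).$$

The functional $\pi_1$ is not identically zero on the space $\{\varphi:\pi_0(\varphi)=0\}$. Hence $\varphi\mapsto\pi_0(h_0\varphi)$ vanishes on that space, and $h_0$ is $\pi_0$-almost surely a constant $c$. Equation (8) with $z=0$ then gives $c+\Delta\cdot\varepsilon=0$ almost surely. Since $\mathrm{Var}(\varepsilon)$ is nonsingular, $\Delta=0$. Finally, (8) gives $H_0=H_1=0$, so $h_Z(\eta)=0$ almost surely. ∎

*Proof of Theorem 3.* We first show that almost every $\zeta$ gives the following two properties.

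* **(G1)** For almost every $t$, we have $(s,t)\in\Omega$ for all $s\ne t$.
* **(G2)** For almost every $(t_1,\ldots,t_d)$, there are no $s_1,\ldots,s_d$, with all $2d$ points distinct and all $(s_j,t_j)\in\Omega$, such that the column spaces of the matrices $J(s_j,t_j)$ contain a common $q$-dimensional subspace.

Polynomials of degree $2m-1$ can match arbitrary first derivatives at $m$ distinct points. For fixed $t$, the map $(\zeta,s)\mapsto J(s,t)$ is therefore a $C^1$ submersion on $\{s\ne t\}$. The matrices of deficient rank form finitely many manifolds of codimension at least $d-2q+1$, which exceeds $q$. Their preimages have dimension smaller than that of the space of $\zeta$, and so project onto a null set of $\zeta$.

Likewise, fix distinct $t_1,\ldots,t_d$, and let $L$ range over the $q$-dimensional subspaces of $\mathbb R^d$. Requiring $L$ to lie in all $d$ column spaces has codimension $dq(d-2q)$. Since $d-2q\ge2$, this exceeds $dq+q(d-q)$, the dimension of $(s_1,\ldots,s_d,L)$. The exceptional $\zeta$ again form a null set. In both cases the exceptional set is jointly $\sigma$-compact in $\zeta$ and the points that were held fixed. Fubini's theorem now gives (G1) and (G2).

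The solutions of $f(s)-f(t)=c$ in $\Omega$ are isolated, so (G1) implies (P). It also implies that $S=T$ almost surely outside $\mathcal E$.

Suppose that, with positive probability, $\mathcal E$ holds and $S$ is not an atom of its conditional distribution given $A$. Draw $d$ copies of $(S,T,B)$ conditionally independently given $A$. With positive probability all copies have this property, and the $2d$ points $S_j,T_j$ are then almost surely distinct. The $T_j$ are independent with distribution $\pi_1$. By Lemma 2(b), all $d$ column spaces contain $\tau(A)$, which contradicts (G2).

Thus, almost surely on $\mathcal E$, we have $S=\sigma(A)$ for one of countably many Borel functions $\sigma$ enumerating the conditional atoms. Symmetrically, $T=\sigma^*(B)$ for one of countably many $\sigma^*$. For each pair of these functions, (5) becomes

$$A-f\{\sigma(A)\}=B-f\{\sigma^*(B)\}.$$

By Lemma 2(a) and Fubini's theorem, the common value is almost surely a vector $c$ for which the set $\{b:b-f(\sigma^*(b))=c\}$ has positive $\mathcal H$-measure. There are only countably many such $c$. This proves (D), and Lemma 1 gives (3).

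A representation of smaller dimension is also a representation of dimension $q$, with $W$ confined to a set of zero $q$-dimensional Hausdorff measure. By (G1), $Df$ has rank $q$ almost everywhere, so $f(\eta)+\delta Z+K$ gives such a set probability zero. This contradicts (3). ∎

*Proof of Theorem 4.* For an empirical distribution $\hat P$ based on $n$ observations, $E\|\hat P-P\|^2\le1/n$. Changing one observation changes $\|\hat P-P\|$ by at most $2/n$. The bounded differences inequality therefore gives $P(\sqrt n\,\|\hat P-P\|>1+x)\le e^{-x^2/2}$. A union bound over the two arms proves part 1.

Let $m(v)$ be the distance from $\mathcal N$ to the pair of population distributions of $X-vZ$, using the larger of the distances in the two arms. This function is continuous. Since the distance is translation invariant, the bound above gives, uniformly in $v$,

$$M(v)\ge\sqrt{\min(n_0,n_1)}\;m(v)-O_p(1). \tag{9}$$

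We next show that $\mathcal N$ is closed. By Lévy's continuity theorem, convergence to a probability distribution in our distance is equivalent to weak convergence. Suppose that $\nu_z^n*\mu^n$ converges weakly for $z=0,1$, where each pair belongs to $\mathcal N$. If a sequence of convolutions is tight, each factor is tight after suitable translations; and if one factor is tight as it stands, so is the other (Parthasarathy, 1967, Chapter III, Theorems 2.1 and 2.2). After translating $\mu^n$, translating both $\nu_z^n$ oppositely, and passing to a subsequence, we may therefore assume that all three factors converge.

Two independent draws from $(\nu^n_0+\nu^n_1)/2$ are almost surely comparable in the coordinatewise order. Incomparable pairs form an open set, so the support of the limit is totally ordered. On a totally ordered set, every coordinate is a nondecreasing function of the sum of the coordinates. Taking that sum as $\eta$ shows that the limiting pair belongs to $\mathcal N$. Part 2 now follows from (9).

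For part 3, by (9) and compactness it suffices to show that $m(v)>0$ for $v\in V\setminus\{\delta\}$. If $m(v)=0$, there is a representation $W=\tilde f(\tilde\eta)+vZ$ with nondecreasing $\tilde f$. Apply Theorem 1 and let $c$ be an atom of $K$. Because $\pi_0$ and $\pi_1$ have full support, the closure of the range of $\tilde f$ contains both $f(I)+c$ and $f(I)+c+\delta-v$. That closure is totally ordered, so the sum of the coordinates is one-to-one on it, and maps each of the two curves onto an open interval.

If these intervals meet, the curves share an arc, contrary to (F3). If they are disjoint, one curve lies entirely above the other in every coordinate. Then $|v_i-\delta_i|\ge\rho_i$ for all $i$, contrary to the choice of $V$. ∎
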